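# In Fixed Dimension, Recursive Marginal Maximum Entropy Partitioning Has Worst-Case Entropy Ratio $1+\Theta(1/\log\log Q)$

Claude

*Autonomous unpublished manuscript*

**Abstract**—The marginal maximum entropy criterion cuts each axis of a cell into $Q$ equiprobable intervals, as a substitute for maximizing the entropy of the partition. This paper determines the cost of the substitution under recursion. The setting is a $d$-dimensional distribution with continuous marginals, $d\ge2$, and the benchmark is the best recursive grid partition with the same $Q$ and the same depth $r$. The loss is at most $\log_2a_r$ bits, where $a_0=1$ and $a_{k+1}=(1+a_k)^d$, and this is the exact worst case in the limit $Q\to\infty$. For fixed $d$, the worst ratio of the optimal to the attained entropy, over all depths and distributions, is $1+(d+o(1))/\log_d\log_2Q$. The loss is also bounded, at every depth, by the total correlation of the distribution.

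**Index Terms**—Marginal maximum entropy, recursive partitioning, approximation ratio, worst-case analysis, total correlation.

## 1 INTRODUCTION

Recursive partitioning by the marginal maximum entropy (MME) criterion has served as a tool for hierarchical discretization [1], pattern discovery [2] and density estimation [3]. Its premise is that equalizing probabilities along each axis approximately maximizes the entropy of the multidimensional partition. Chau [3] supports the premise by reference to experiments [4]. His analysis then treats all cells of a given depth as equally populated [3, (10)], which amounts to assuming that no entropy is lost. Cells are indeed equiprobable when the coordinates are independent, but not in general.

The closest guarantees concern a single grid. Reshef et al. [5] show that, for the mutual information of a two-dimensional grid, equipartitioning one axis is asymptotically as good as optimizing it as that axis becomes finer. For balancing the load on a $p\times p$ grid, Aspvall et al. [6] prove a tight ratio of $\Theta(\sqrt p)$ for an axis-by-axis heuristic, and Muthukrishnan and Suel [7] give approximation algorithms for several objectives. Such comparisons cannot simply be iterated, because after one level the two procedures are subdividing different cells. We know of no earlier bound on the entropy lost by recursive MME partitioning.

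This paper gives such bounds, with asymptotically matching examples, for distributions with continuous marginals and a common partition size $Q$. The losses at successive levels compound. In the plane, the worst-case losses at depths 1, 2 and 3 tend to $\log_24$, $\log_225$ and $\log_2676$ bits as $Q$ grows. The criterion is nevertheless asymptotically optimal in ratio, uniformly in the depth and the distribution. In fixed dimension, the convergence has exact order $1/\log\log Q$.

Section 2 defines the criterion and its benchmark. Section 3 states and proves the results. Section 4 considers their consequences and limitations.

## 2 THE MME CRITERION AND ITS ENTROPY LOSS

Throughout, $d\ge2$, $Q\ge2$ and $r\ge1$ are integers, and $\log$ has base 2. The random point $\mathbf X$ has a law $\mu$ whose one-dimensional marginals have no atoms. After an increasing transformation of each coordinate, the sample space is $\Omega=(0,1]^d$. Following the usage of [3], an *event* is a hyperrectangle, here a product of intervals $(\alpha_j,\beta_j]$ called its *sides*. A *cut* at $c$ on axis $j$ separates $x_j\le c$ from $x_j>c$.

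**Definition 1 (Recursive Partition).** *A $Q$-split of an event divides it by a grid of at most $Q-1$ cuts on each axis. A recursive partition of depth $r$ is a sequence $\mathcal T_0=\{\Omega\},\mathcal T_1,\dots,\mathcal T_r$, in which $\mathcal T_{k+1}$ is obtained by applying a $Q$-split to each event of $\mathcal T_k$.*

Different events may use different cuts. The entropy of a partition is $H(\mathcal T)=-\sum_{B\in\mathcal T}\mu(B)\log\mu(B)$.

**Definition 2 (MME Partition).** *The MME partitions $\mathcal M_0,\mathcal M_1,\dots$ are obtained by splitting each event of positive probability so that, on every axis, each of the $Q$ intervals has conditional probability $1/Q$.*

Such cuts exist because the marginals have no atoms. Different choices alter the events only by null sets. Events of probability zero are left unsplit.

**Definition 3 (Entropy Loss).** *Let $H_r^*$ be the supremum of $H(\mathcal T_r)$ over all recursive partitions of depth $r$. The entropy loss is $H_r^*-H(\mathcal M_r)$. Its supremum over $\mu$ is denoted by $L(Q,r)$.*

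The benchmark is thus the quantity that the criterion is meant to maximize, taken over the splits from which it chooses. Schemes that split the axes one after another, as in [8], can produce equiprobable cells, but their splits are not grids.

A $Q$-split has at most $Q^d$ pieces, and each piece of an MME split has conditional probability at most $1/Q$. Hence

$$r\log Q\le H(\mathcal M_r)\le H_r^*\le rd\log Q. \tag{1}$$

## 3 WORST-CASE ENTROPY LOSS

Define

$$a_0=1,\qquad a_{k+1}=(1+a_k)^d,\qquad \ell=\log_d\log Q\ge0. \tag{2}$$

**Theorem 1 (Entropy Loss).** *In the setting of Section 2, the following hold.*

1. *For all $Q$ and $r$, $L(Q,r)\le\log a_r$. For each fixed $r$,*
$$\lim_{Q\to\infty}L(Q,r)=\log a_r. \tag{3}$$

2. *If $\ell>2$, then for every $r$,*
$$\frac{L(Q,r)}{rd\log Q}\le\frac1{\ell-2}. \tag{4}$$

3. *For every $Q\ge2$,*
$$\liminf_{r\to\infty}\frac{L(Q,r)}{rd\log Q}\ge\frac1{\ell+6}. \tag{5}$$

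*The lower bounds are realized by distributions, depending on $Q$ and $r$, that have bounded densities, uniform marginals and $H(\mathcal M_r)=r\log Q$.*

The elementary inequality

$$2+(1+y)^d\le(2+y)^d,\qquad y\ge0, \tag{6}$$

together with $a_1=2^d$ and $a_{k+1}\ge a_k^d$, gives $d^r\le\log a_r\le d^r\log3$. The limit (3) is therefore exponential in the depth.

The proof has three stages. First, we follow the cuts of an arbitrary competitor through the MME recursion (Proposition 1). Second, two potential functions turn these counts into the upper bounds (Propositions 2–4). Third, we construct the extremal distributions (Propositions 5 and 6). The section closes with a bound for individual distributions (Proposition 7).

**Definition 4 (Cut Counts).** *Let $A$ be an event and $\mathcal T$ a finite partition of $\Omega$ into events. Let $N(A,\mathcal T)$ be the number of nonempty intersections $A\cap B$ with $B\in\mathcal T$. Let $t_j(A,\mathcal T)$ be the number of distinct right endpoints among the $j$th sides of these intersections.*

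The intersections are disjoint and each contains its upper corner, so

$$N(A,\mathcal T)\le\prod_{j=1}^dt_j(A,\mathcal T). \tag{7}$$

Write $A_s$ for the event of $\mathcal M_s$ that contains $\mathbf X$. The chain rule for entropy gives

$$H(\mathcal T_r)-H(\mathcal M_r)\le H(\mathcal T_r\mid\mathcal M_r)\le\mathbb E\log N(A_r,\mathcal T_r). \tag{8}$$

The next proposition uses the familiar observation, which also underlies equipartition arguments such as those of [5], that a given cut lies in only one of the equiprobable intervals.

**Proposition 1 (One Level of Recursion).** *Let $\mu(A)>0$. Conditionally on $\mathbf X\in A$, let $A'$ be the piece of the MME split of $A$ that contains $\mathbf X$. Let $\mathcal T'$ be obtained by applying a $Q$-split to each event of $\mathcal T$. Then*

$$\mathbb E\,t_j(A',\mathcal T)-1\le\frac{t_j(A,\mathcal T)-1}{Q}, \tag{9}$$

$$\mathbb E\,t_j(A',\mathcal T')\le1+N(A,\mathcal T). \tag{10}$$

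**Proof.** One of the endpoints counted by $t_j(A,\mathcal T)$ is that of $A$ itself. Let $Z$ be the set of the others. Apart from the endpoint of $A'$ itself, every endpoint counted by $t_j(A',\mathcal T)$ belongs to $Z$ and lies in the $j$th side of $A'$. That side contains a given element of $Z$ with probability $1/Q$. This proves (9).

The pieces of one event of $\mathcal T$ have at most $Q$ distinct $j$th sides. Hence $t_j(A,\mathcal T')\le QN(A,\mathcal T)$, and (10) follows by applying (9) to $\mathcal T'$. $\square$

To iterate (10) without loss, we need a concavity property. Define

$$p_0(t)=t,\qquad p_{n+1}(t)=1+p_n(t)^d,\qquad g_n=\ln p_n.$$

Then $g_{n+1}(t)=g_n(1+t^d)$ and $a_n=p_n(1)^d$.

**Proposition 2 (Discrete Concavity).** *For each $n\ge0$, the sequence $g_n(1),g_n(2),\dots$ is increasing and concave.*

**Proof.** The case $n=0$ is clear, so let $n\ge1$. The chain rule gives

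$$g_n'(t)=\frac{d^n}{t}\prod_{i=1}^n\left(1-\frac1{p_i(t)}\right)>0. \tag{11}$$

For $t\ge2$ we have $p_i(t)-1\ge2^{d^i}$. Also $d^i\ge2i$, and $x2^{-x}$ decreases for $x\ge2$. Therefore, on $[2,\infty)$,

$$(\ln g_n')'=-\frac1t+\sum_{i=1}^n\frac{g_i'}{p_i-1}\le\frac1t\left(-1+\sum_{i\ge1}2i\,4^{-i}\right)=-\frac1{9t}.$$

Thus $g_n$ is concave on $[2,\infty)$, and it remains to compare its first two increments. By (11), $g_n'\le d^{n-1}g_1'$, so

$$g_n(3)-g_n(2)\le d^{n-1}\ln\frac{1+3^d}{1+2^d}\le d^{n-1}(d-1)\ln2.$$

The last step is an equality for $d=2$, and follows from $(3/2)^d\le2^{d-1}$ for $d\ge3$. On the other hand, $g_n(1)=g_{n-1}(2)\le g_n(2)/d$ and $g_n(2)\ge d^n\ln2$. Hence $g_n(2)-g_n(1)\ge d^{n-1}(d-1)\ln2$. $\square$

**Proposition 3 (Bound Independent of the Partition Size).** *For all $Q$ and $r$, $L(Q,r)\le\log a_r$.*

**Proof.** Fix $\mu$ and a recursive partition $\mathcal T_0,\dots,\mathcal T_r$. Put

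$$t_{k,j}=t_j(A_k,\mathcal T_k),\qquad \Phi_k=\sum_{j=1}^dg_{r-k}(t_{k,j}).$$

Let $k<r$ and $n=r-k-1$. By Proposition 2, the piecewise linear interpolant of $g_n$ at the positive integers is increasing and concave. Jensen's inequality, (10) and (7) give

$$\mathbb E\left[g_n(t_{k+1,j})\mid A_k\right]\le g_n\Big(1+\prod_it_{k,i}\Big)=g_{n+1}\Big(\prod_it_{k,i}^{1/d}\Big).$$

The polynomial $p_{n+1}$ has nonnegative coefficients, so $u\mapsto g_{n+1}(e^u)$ is convex. The last expression is therefore at most $\Phi_k/d$. Summing over $j$ yields $\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k$. Consequently,

$$\mathbb E\ln N(A_r,\mathcal T_r)\le\mathbb E\Phi_r\le\Phi_0=\ln a_r,$$

and (8) completes the proof. $\square$

This bound is uninformative once $r$ is much larger than $\ell$. For greater depths, we pause the competitor whenever it has too many cuts in the current MME event, and let the MME recursion advance alone. Each pause costs at most $d\log Q$ bits, and a second potential function shows that pauses are rare.

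**Proposition 4 (Bound at All Depths).** *If $\ell>2$, then (4) holds.*

**Proof.** For $y\ge0$, define

$$\varphi(y)=\log_d\log(2+y),\qquad \psi(y)=\varphi(y)+\frac{2y}{Q-1},\qquad \varepsilon=\frac{2\sqrt Q}{Q-1}.$$

Both functions are increasing and concave, and vanish at 0. Since $\varphi'(0)=1/(2\ln2\ln d)<2$, we have $\varphi(y)\le2y$. We first establish three inequalities.

By (6), $\varphi((1+y)^d)\le\varphi(y)+1$. Hence

$$\psi((1+y)^d)\le\psi(y)+1+\varepsilon\qquad\text{if }(1+y)^d\le\sqrt Q. \tag{12}$$

Next,

$$\psi(y/Q)\le\frac{2y}Q+\frac{2y}{Q(Q-1)}=\psi(y)-\varphi(y).$$

When $(1+y)^d>\sqrt Q$, we have $\varphi(y)\ge\ell-\log_d(2d)\ge\ell-2$. Hence

$$\psi(y/Q)\le\psi(y)-(\ell-2)\qquad\text{if }(1+y)^d>\sqrt Q. \tag{13}$$

The third inequality is

$$\log(1+y)\le\frac{\log Q}{\ell}\,\psi(y)\qquad\text{for all }y\ge0. \tag{14}$$

To prove it, put $u=\varphi(y)$, so that $\log(1+y)=h(u)$ with $h(u)=\log(2^{d^u}-1)$. Writing $w=d^u$, we have $h'(u)=(\ln d)\,w/(1-2^{-w})$, which is increasing. Thus $h$ is convex, with $h(0)=0$ and $h(\ell)=\log(Q-1)$. This gives (14) when $u\le\ell$. When $u>\ell$, use $1+y\le Q\max\{1,y/(Q-1)\}$ and $\log Q=d^\ell\ge\ell$ to obtain

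$$\log(1+y)\le\log Q+\frac y{Q-1}\le\frac{\log Q}\ell\,\psi(y).$$

Now fix $\mu$ and $\mathcal T_0,\dots,\mathcal T_r$. Starting with $k_0=0$, define

$$y_s=\frac1d\sum_{j=1}^d\big(t_j(A_s,\mathcal T_{k_s})-1\big),\qquad
k_{s+1}=\begin{cases}k_s+1&\text{if }(1+y_s)^d\le\sqrt Q,\\ k_s&\text{otherwise.}\end{cases}$$

The event $A_s$ determines its ancestors, so it determines $k_s$, $y_s$ and $k_{s+1}$. By (7) and the inequality of arithmetic and geometric means,

$$N(A_s,\mathcal T_{k_s})\le(1+y_s)^d. \tag{15}$$

By Proposition 1, $\mathbb E[y_{s+1}\mid A_s]$ is at most $(1+y_s)^d$ when the competitor advances, and at most $y_s/Q$ when it pauses. By Jensen's inequality, (12) and (13), the conditional expected increment of $\psi(y_s)$ is at most $1+\varepsilon$ in the first case and at most $-(\ell-2)$ in the second.

Let $W=r-k_r$ be the number of pauses. Since $y_0=0$, summing over $s<r$ gives $\mathbb E\psi(y_r)\le(1+\varepsilon)(r-\mathbb EW)-(\ell-2)\mathbb EW$. In particular,

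$$\mathbb E\psi(y_r)+(\ell-1)\mathbb EW\le(1+\varepsilon)r. \tag{16}$$

Each event of $\mathcal T_{k_r}$ contains at most $Q^{dW}$ events of $\mathcal T_r$. Combining this fact with (8), (15), (14) and (16), we find

$$H(\mathcal T_r)-H(\mathcal M_r)\le d\log Q\left(\frac{\mathbb E\psi(y_r)}\ell+\mathbb EW\right)\le\frac{1+\varepsilon}{\ell-1}\,rd\log Q.$$

Finally, $\ell>2$ implies $Q>16$. Thus $\varepsilon\le4/\sqrt Q$ and $\ell-2\le\log(\frac14\log Q)\le\frac14\log Q\le\frac14\sqrt Q$. It follows that $\varepsilon(\ell-2)\le1$, which is equivalent to $(1+\varepsilon)/(\ell-1)\le1/(\ell-2)$. $\square$

We turn to the lower bounds. The general form of the examples is the standard iterated inflation of permutations [9]. The work lies in choosing the permutations.

**Definition 5 (Hierarchy of Cubes).** *The only cube of level 0 is $\Omega$. Each cube of level $s$ is divided into $Q^d$ congruent subcubes, and $Q$ of these are selected so that they occupy $Q$ different positions on every axis. They are its children, and have level $s+1$. The uniform distribution on the union of the cubes of level $n$ is denoted by $\mu_n$.*

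Under $\mu_n$, a cube of level $s\le n$ has probability $Q^{-s}$, and conditionally on it each coordinate is uniform on its side. By induction, these cubes are exactly the events of $\mathcal M_s$ that have positive probability. Thus

$$H(\mathcal M_s)=s\log Q,\qquad s\le n. \tag{17}$$

We arrange the children of a cube by a *layout of order $t$*, where $t\ge1$ is an integer. Distribute the $Q$ children among $t^d$ *clusters*, indexed by $\mathbf w\in\{1,\dots,t\}^d$, whose sizes differ by at most one. Empty clusters are allowed. On axis $j$, list the clusters so that $w_j$ is nondecreasing, and give them consecutive runs of positions in that order. For $1\le i<t$, place a *divider* on axis $j$ after the positions assigned to clusters with $w_j\le i$.

There are then $t-1$ dividers on each axis, all in the closure of the corresponding side of the cube. Used as cuts, they separate the clusters from one another and divide none of them. The order of the children within each run remains free.

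Suppose that $Q\ge64$, and let $m\ge1$ be the least integer with $a_m\ge2\sqrt Q$. Each cube receives a *type* in $\{0,\dots,m+1\}$, starting with type 0 for $\Omega$. The type determines the children as follows.

- **Type $k<m$.** Use a layout of order $p_k(1)$, which has $a_k$ clusters. Put $n_k=\lfloor(Q-1)/a_k\rfloor$. Each cluster has $n_k$ or $n_k+1$ members, and $n_k\ge4$ because $4a_k<8\sqrt Q\le Q$. The first $n_k$ members receive type $k+1$. The extra member, if present, receives type 0.

  The $i$th member takes position $\sigma(i)$ of its run on axis 2, and position $i$ on every other axis. Here $\sigma$ lists the odd numbers of $\{1,\dots,n_k\}$ in decreasing order, then the even ones in decreasing order, and finally $n_k+1$ if it is needed. Consecutive values of $\sigma$ differ by at least 2.

- **Type $m$.** Use a layout of order $p_m(1)$. All children receive type $m+1$.

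- **Type $m+1$.** Use a layout of order $\lceil\sqrt Q\rceil$, so that every cluster has at most one member. All children receive type 0.

An event *holds* a nonempty cluster if it contains all members of that cluster and meets no other cube of their level. A cube of type 0 has just one cluster. In particular, $\Omega$ holds its own cluster.

**Proposition 5 (Descent Through the Hierarchy).** *Let an event $F$ hold a cluster $K$ of a cube of type $k$.*

1. *If $k\le m$, there is a $Q$-split of $F$ such that every nonempty cluster of every member of $K$ is held by one of the pieces.*
2. *If $k=m+1$, then $F$ already holds the only cluster of the only member of $K$.*

**Proof.** The members of $K$ have disjoint sides on every axis. A divider of one member therefore does not divide another. For the first item, it suffices to choose cuts that include the dividers of all members, separate the members from one another, and divide no cluster of a member.

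If $k<m$, use just the dividers of the members. A member of type $k+1$ has $p_{k+1}(1)-1=a_k\ge1$ dividers per axis, and a member of type 0 has none. The total per axis is $n_ka_k\le Q-1$.

To check separation, consider members $i<i'$. If $i'>i+1$, member $i+1$ has type $k+1$ and lies between them on axis 1. If $i'=i+1$, the choice of $\sigma$ puts a member of type $k+1$ between them on axis 2. In both cases, a divider of the intervening member separates them.

If $k=m$, the cluster has $n\le\lceil Q/a_m\rceil\le\sqrt Q/2+1$ members. On each axis, use their dividers and the $n-1$ boundaries between their positions. Since $Q\ge64$, the number of cuts is at most

$$n\lceil\sqrt Q\rceil-1\le(\sqrt Q/2+1)(\sqrt Q+1)-1\le Q-1.$$

If $k=m+1$, then $F$ contains one cube of type 0 and meets no other cube of that level. It therefore holds the single cluster formed by the children of that cube. $\square$

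At each cube of type $m+1$, the competitor descends a level without spending a split.

**Proposition 6 (Sharpness).** *Relations (3) and (5) hold, with distributions as described in Theorem 1.*

**Proof.** In the hierarchy just constructed, let $C_s$ be the cube of level $s$ that contains $\mathbf X$. Under $\mu_n$, the types of $C_0,\dots,C_n$ form a Markov chain started at 0. From $k<m$ it moves to $k+1$ with probability

$$n_ka_k/Q\ge1-a_k/Q, \tag{18}$$

and otherwise to 0. From $m$ it moves to $m+1$, and from there to 0.

*Fixed depth.* Fix $r$, take $Q\ge64$ so large that $m>r$, and let $\mu=\mu_{r+1}$. Applying Proposition 5 for $r$ levels gives a partition $\mathcal T_r$ in which the event containing $\mathbf X$ holds a cluster of $C_r$. This event has probability at most $Q^{-r}$. If $C_r$ has type $r$, its probability is at most

$$Q^{-r-1}(n_r+1)\le Q^{-r}\left(\frac1{a_r}+\frac1Q\right).$$

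By (17) and (18),

$$H(\mathcal T_r)-H(\mathcal M_r)\ge\left(1-\frac1Q\sum_{k<r}a_k\right)\log\frac1{1/a_r+1/Q}.$$

The right side tends to $\log a_r$. Together with Proposition 3, this proves (3).

*Large depth, $Q\ge64$.* Let $\mu=\mu_r$, and let $G$ be the number of cubes of type $m+1$ among $C_0,\dots,C_{r-2}$. Apply Proposition 5 along every branch. After $r-1-G$ splits, the event containing $\mathbf X$ holds a cluster of $C_{r-1}$. One further split, on axis 1 alone, separates its at most $Q$ members.

The distribution is uniform on $C_r$, so the remaining $G$ splits can divide $C_r$ into $Q^{dG}$ equiprobable pieces. The event of $\mathcal T_r$ containing $\mathbf X$ then has probability $Q^{-r-dG}$. Hence

$$H(\mathcal T_r)-H(\mathcal M_r)=d\log Q\cdot\mathbb EG. \tag{19}$$

Each excursion of the chain from type 0 occupies at most $m+2$ levels. Since $a_{k+1}\ge4a_k$ and $a_{m-1}<2\sqrt Q$, it reaches type $m+1$ with probability at least

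$$1-\sum_{k<m}\frac{a_k}Q\ge1-\frac8{3\sqrt Q}\ge\frac{\ell+3}{\ell+6}.$$

The last step uses $8(6+\log\log Q)\le9\sqrt Q$, valid for $Q\ge64$. It follows that

$$\mathbb EG\ge\frac{\ell+3}{\ell+6}\left\lfloor\frac{r-1}{m+2}\right\rfloor.$$

Moreover, $m\le\ell+1$. This is clear for $m=1$, and for $m\ge2$ it follows from $2^{d^{m-1}}\le a_{m-1}<Q$. Substitution in (19) proves (5).

*Large depth, $Q<64$.* Use instead the hierarchy in which all children lie on the main diagonal, again with $\mu=\mu_r$. Put $b=d(Q-1)+1$. A cut on any axis can separate consecutive diagonal cubes. One $Q$-split can therefore divide a run of $n$ such cubes into at most $b$ runs of length at most $\lceil n/b\rceil$.

All cubes of level $r$ are thus isolated after $\lceil r\log Q/\log b\rceil$ splits. Dividing them evenly with the remaining splits gives (19) with $G=r-\lceil r\log Q/\log b\rceil$. It remains to show that $1-\log Q/\log b\ge1/(\ell+6)$, or equivalently that

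$$(b/Q)^{\ell+5}\ge Q.$$

We have $b/Q\ge2-1/Q$ and $\ell\ge0$. For $Q\le7$, use $(3/2)^5>7$. For $8\le Q\le16$, use $(15/8)^5>16$. For $16<Q<64$ and $d=2$, use $\ell>2$ and $(31/16)^7>64$. For $16<Q<64$ and $d\ge3$, use $b/Q>2.8$ and $2.8^5>64$.

Every distribution used above has a bounded density and uniform marginals, and satisfies $H(\mathcal M_r)=r\log Q$ by (17). $\square$

This completes the proof of Theorem 1. The last proposition shows that a large loss requires strong dependence. Let $\nu_j$ be the $j$th marginal of $\mu$. The *total correlation* $I(\mu)$ is the relative entropy, in bits, of $\mu$ with respect to $\nu_1\times\dots\times\nu_d$ [10]. The side-length calculation in the proof is the one used for median trees in [11, Ch. 20].

**Proposition 7 (Bounded Dependence).** *For all $Q$ and $r$,*

$$H_r^*-H(\mathcal M_r)\le rd\log Q-H(\mathcal M_r)\le I(\mu). \tag{20}$$

*The second inequality is an equality when $\mu=\mu_n$ is as in Definition 5 and $r\ge n$.*

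**Proof.** Let $\lambda_j(A)$ be the $\nu_j$-measure of the $j$th side of $A$. Given $A_s$, the $j$th side of $A_{s+1}$ is equally likely to be any of $Q$ intervals that partition the $j$th side of $A_s$. Hence $\mathbb E\lambda_j(A_r)=Q^{-r}$. Restriction to a finite partition cannot increase relative entropy. With Jensen's inequality, this gives

$$I(\mu)\ge\mathbb E\log\frac{\mu(A_r)}{\prod_j\lambda_j(A_r)}\ge-H(\mathcal M_r)+rd\log Q.$$

The first inequality in (20) follows from (1).

The density of $\mu_n$ equals $Q^{n(d-1)}$ on the cubes of level $n$, so $I(\mu_n)=n(d-1)\log Q$. Beyond level $n$, all MME splits are equiprobable. Thus $H(\mathcal M_r)=n\log Q+(r-n)d\log Q$, which gives equality. $\square$

## 4 IMPLICATIONS AND CONCLUSION

Let $\rho(Q)$ be the supremum of $H_r^*/H(\mathcal M_r)$ over all depths and all distributions with continuous marginals. By (1), $H(\mathcal M_r)\ge r\log Q$, with equality in the extremal examples. Theorem 1 therefore gives

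$$1+\frac d{\ell+6}\le\rho(Q)\le1+\frac d{\ell-2},$$

where the lower bound holds for all $Q$ and the upper bound for $\ell>2$. For fixed $d$, it follows that

$$\rho(Q)=1+\frac{d+o(1)}{\log_d\log Q}\qquad\text{as }Q\to\infty.$$

The premise of the MME criterion is thus asymptotically correct, with no assumption on the dependence between coordinates. However, a uniform guarantee $\rho(Q)\le1+\delta$ requires a partition size that is doubly exponential in $1/\delta$. In the plane, $\delta=0.1$ already requires $Q\ge2^{16384}$.

At practical partition sizes, good performance must come from properties of the distribution, and Proposition 7 identifies one such property. For a bivariate normal distribution with correlation 0.9, the loss is less than 1.2 bits, whatever the depth and the partition size.

The analysis uses exact probabilities, a common partition size and a common depth. It does not treat sampling error or stopping by a sample-size threshold. The bound (4) improves on (1) only for large $Q$, namely $Q>2^{16}$ in the plane, and the exact worst case for small $Q$ is not determined here. For $d=Q=2$, the diagonal example and (1) place the long-run worst-case loss between $2-2/\log3\approx0.738$ and 1 bit per level.

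## REFERENCES

[1] D.K.Y. Chiu, B. Cheung, and A.K.C. Wong, "Information Synthesis Based on Hierarchical Maximum Entropy Discretization," *J. Experimental and Theoretical Artificial Intelligence*, vol. 2, pp. 117-129, 1990.

[2] T. Chau and A.K.C. Wong, "Pattern Discovery by Residual Analysis and Recursive Partitioning," *IEEE Trans. Knowledge and Data Eng.*, vol. 11, no. 6, pp. 833-852, 1999.

[3] T. Chau, "Marginal Maximum Entropy Partitioning Yields Asymptotically Consistent Probability Density Functions," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 23, no. 4, pp. 414-417, 2001.

[4] M. Lascurain, "On Maximum Entropy Discretization and Its Applications in Pattern Recognition," PhD thesis, Univ. of Waterloo, 1983 (as cited in [3]).

[5] Y.A. Reshef, D.N. Reshef, H.K. Finucane, P.C. Sabeti, and M. Mitzenmacher, "Measuring Dependence Powerfully and Equitably," *J. Machine Learning Research*, vol. 17, 2016; arXiv:1505.02213.

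[6] B. Aspvall, M.M. Halldórsson, and F. Manne, "Approximations for the General Block Distribution of a Matrix," *Theoretical Computer Science*, vol. 262, pp. 145-160, 2001.

[7] S. Muthukrishnan and T. Suel, "Approximation Algorithms for Array Partitioning Problems," *J. Algorithms*, vol. 54, pp. 85-104, 2005.

[8] Z. Keskin, "Optimal Partitions for Nonparametric Multivariate Entropy Estimation," arXiv:2112.06299, 2021.

[9] M.H. Albert and M.D. Atkinson, "Simple Permutations and Pattern Restricted Permutations," *Discrete Math.*, vol. 300, pp. 1-15, 2005.

[10] S. Watanabe, "Information Theoretical Analysis of Multivariate Correlation," *IBM J. Research and Development*, vol. 4, pp. 66-82, 1960.

[11] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
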